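# Optimal Class Balance: Online Selection with an Imperfect Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-balanced training set can be collected from a stream by letting a classifier decide which points to label. We ask how balanced the result can be. For i.i.d. streams with $K$ classes and a calibrated classifier, we show that one matrix inequality characterizes the achievable second moments of the class counts, up to a factor of order $\log K$ and a constant depending on the skew of the stream. This determines the optimal root-mean-square imbalance within $O(\sqrt{\log K})$, and that factor is necessary. For translation-invariant errors, the answer is the average reciprocal singular value of the confusion matrix, so classifiers of equal accuracy can differ by a factor of order $K$. We also determine the cost of receiving labels in rounds. Finally, we show that thresholding marginal gains can be worse than optimal by almost $\sqrt K$, however the threshold is adapted to the past.

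## 1 Introduction

When labels are expensive, a data collector must decide whether to keep a point before learning its class. Werner, Angelopoulos, Bates and Jordan [1] use a calibrated classifier for this decision. Given its prediction $\pi_t$ and the class counts $N(k)$ of the points labeled so far, their dynamic marginal gain thresholding rule (`DMGT`) selects the current point if

$$\sum_{k\in[K]}\pi_t(k)\Big(\sqrt{N(k)+1}-\sqrt{N(k)}\Big)>\tau_t. \tag{1}$$

Their theory bounds a submodular value, while their experiments show the counts approaching balance and report that past labels help. This raises a question about the counts themselves. *For a given classifier, how close to balanced can an online rule keep them, and does rule (1) get there?*

We first preview the answer. Let $v=\pi-\mathbf 1/K$ be a centered prediction. Up to a logarithm, a selector that keeps a constant fraction of the stream can hold the second-moment matrix of the centered counts below $S$ exactly when

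$$\mathbb E\,\|S^{1/2}Pv\|\ \ge\ \frac{\operatorname{tr}P}{K}\qquad\text{for all }P\succeq0. \tag{2}$$

The right side is the rate at which new labels increase the quadratic form $P$. The left side bounds the rate at which selection can decrease it. The least value $D$ of $(\operatorname{tr}S/K)^{1/2}$ under (2) is therefore the natural scale of the imbalance per class. Table 1 shows that accuracy says little about it.

**Table 1.** Three classifiers of accuracy $1/2$ on $K$ equally frequent classes arranged in a cycle, with $K$ odd.

| Where the errors go | Imbalance scale $D$ |
|---|---|
| Uniformly to the other classes | $2+o(1)$ |
| To the next class | $\Theta(\log K)$ |
| Equally to the two adjacent classes | $K-1/K$ |

**Distributed setting.** Our rule needs labels only at the ends of rounds, whose minimum length $B$ is chosen by the analyst. Agents with different streams and a common clock can therefore run it together, communicating once per round. If each arrival comes from a random agent, our results apply to the mixture of their streams, even when no agent could achieve balance alone. The optimal imbalance then has scale $D+\sqrt{B/K}$.

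### 1.1 Related work

Balancing predicted class counts is used in active learning [1, 2]. The closest theory is that of Deng et al. [3]. They filter with a proxy for the class, and show that balance *in expectation* is possible when the uniform vector lies in the convex hull of the proxy's conditional distributions. Do et al. [4] select committees with observed attributes and bound the error in proportions by order $n^{-1/2}$ for $n$ selections. Such fixed acceptance probabilities leave count fluctuations that grow with the sample. We use label feedback to keep the counts within a bounded distance of balance, and determine that distance.

Bounded imbalance is known for specific allocation processes, including the $(1+\beta)$-choice process [5], allocation with noisy load comparisons [6], and thinning [7]. In these processes the destination of a ball is known when it is placed. Likewise, the online vector balancing algorithms of [8, 9] see each vector before signing it. Dang et al. [10] extend the walk of [8] to perturbed vectors whose true values are revealed afterwards, and prove upper bounds. We know of no earlier upper and lower bounds that match, up to logarithms, for each law of the predictions.

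We borrow several ideas. Linear feedback damped by a logarithm is the idea of the self-balancing walk [8], and of low-gain control [11]. Describing a controller by its stationary covariance comes from covariance control [12]. Mean-square boundedness under bounded inputs is studied in [13]. Our lower bounds use the standard Lyapunov drift method. The only nonelementary results we use are those of Talagrand [14] and Ball [15].

### 1.2 Our contribution

1. We show that (2) is necessary for every online rule and, up to a logarithm, sufficient (Theorems 1 and 2). The upper bound does not deteriorate with the length of the stream. The logarithm cannot be removed (Theorem 3).
2. We evaluate $D$ exactly for translation-invariant classifiers (Proposition 2).
3. We give a classifier for which the optimal imbalance is $O(\sqrt{K\log K})$, while rule (1) has imbalance $\Omega(K/\log^{1/4}K)$ at any fixed positive selection rate (Theorem 4).

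## 2 Theory and Methods

### 2.1 Admissibility

Let $K\ge2$. The stream consists of independent copies $(\pi_t,y_t)$ of a pair $(\pi,y)$ with $\mathbb P(y=k\mid\pi)=\pi(k)$. The law of $\pi$ is known. A *rule* irrevocably accepts or rejects point $t$ using the predictions so far, the labels of previously selected points, and its own randomness.

Let $\mathcal L_t$ be the selected set after $t$ points and $N_t$ its vector of class counts. The *imbalance* is

$$X_t=N_t-\frac{|\mathcal L_t|}{K}\mathbf 1\ \in\ H:=\mathbf 1^\perp .$$

Selecting a point of class $k$ adds $\xi_k=e_k-\mathbf 1/K$, and $v=\mathbb E[\xi_y\mid\pi]$. Matrices act on $H$, so that $\sum_k\xi_k\xi_k^\top=I$. We write $S_{kk}=\xi_k^\top S\xi_k$. The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive universal constants.

Put $S_T=\frac1T\sum_{t<T}\mathbb E X_tX_t^\top$. We evaluate a rule by

$$\mathrm{rate}=\liminf_T\frac{\mathbb E|\mathcal L_T|}{T},\qquad \mathrm{rms}^2=\limsup_T\frac{\operatorname{tr}S_T}{K},\qquad \mathrm{gap}^2=\limsup_T\frac1T\sum_{t<T}\mathbb E\|X_t\|_\infty^2 .$$

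Thus $\mathrm{rms}$ measures a typical class and $\mathrm{gap}$ measures the worst class.

**Proposition 1 (When balance is possible).** *The following are equivalent.*

1. *Some rule has positive rate and finite $\mathrm{rms}$.*
2. *The origin is interior, in $H$, to the convex hull of the support of $v$.*
3. *The function $h(\theta)=\mathbb E|\langle\theta,v\rangle|$ is a norm on $H$, and for some $\eta>0$ there is an acceptance probability $a_0(\pi)\in[\eta,1-\eta]$ with $\mathbb E[a_0(\pi)v]=0$.*

*Proof.* See A.1.

From now on we fix such $a_0$ and $\eta$, and put $\rho=\mathbb E a_0(\pi)$. If the classes are equally frequent, we may take $a_0\equiv\eta=\rho=1/2$.

**Definition 1 (Admissibility).** A matrix $S\succeq0$ is *admissible* if it satisfies (2). Minimizing over admissible matrices, we define

$$D=\min_S\sqrt{\operatorname{tr}S/K},\qquad D_\infty=\min_S\max_k\sqrt{S_{kk}} .$$

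**Theorem 1 (Lower bound for all rules).** *Suppose a rule has rate at least $r>0$ and finite $\mathrm{rms}$. Then $(S_T)$ has a limit point $\bar S$ such that $(2/r)^2\bar S$ is admissible. In particular,*

$$\mathrm{rms}\ge rD/2,\qquad \mathrm{gap}\ge rD_\infty/2 .$$

*If the rule sees labels only at the ends of rounds of at least $B$ stream points, and $\|\pi\|^2\le1-\delta$ almost surely, then also $\mathrm{rms}\ge r\sqrt{\delta B/(2K)}$.*

*Proof.* See A.2.

### 2.2 Stretched Linear Feedback

We would like to give the imbalance a linear restoring drift $-AX$. Acceptance probabilities are bounded, however, so a large drift cannot be produced in one step. Our rule spreads the required correction over as many points as it takes. The following lemma supplies $A$.

**Lemma 1 (Feedback matrix).** *Let $S$ be admissible, let $B\ge1$ be an integer, and set*

$$V=(4\rho/\eta)^2S+(1+\rho B/K)\,I .$$

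*There are $p\le CK^2$ and vectors $u_1,\dots,u_p,c_1,\dots,c_p\in H$ such that, with $L=16+8\ln(2p)$ and $A=\sum_iu_ic_i^\top$:*

- *(a) for each $s\in[-1,1]^p$, some function $\sigma(\pi)\in[-\eta/2,\eta/2]$ satisfies $\mathbb E[\sigma(\pi)v]=\sum_is_iu_i$;*
- *(b) $L^2c_i^\top Vc_i\le1$ for every $i$;*
- *(c) $(I-A)V(I-A)^\top\preceq V-\frac{\rho}{KL}I$.*

*Proof.* See A.3.

> **Algorithm 1** `SLF`: Stretched Linear Feedback
>
> **Input:** $a_0$, $B$, and the vectors of Lemma 1.
>
> Set $Y_0=\bar Y_{-1}=0$. For rounds $n=0,1,2,\dots$:
>
> 1. Set $m_n=\max\{1,\lceil\max_i|\langle c_i,\bar Y_{n-1}\rangle|\rceil\}$.
> 2. Using Lemma 1(a), choose $\sigma_n$ with $\mathbb E[\sigma_n(\pi)v]=A\bar Y_{n-1}/m_n$.
> 3. Accept each of the next $Bm_n$ points with probability $a_0(\pi)-\sigma_n(\pi)$. Then obtain the labels of those accepted.
> 4. Split the round into $B$ consecutive blocks of $m_n$ points, numbered $j=nB,\dots,(n+1)B-1$. For each block in order, set
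> $$\varepsilon_j=(\text{change of }X\text{ over block }j)+A\bar Y_{n-1},\qquad Y_{j+1}=(I-A)Y_j+\varepsilon_j .$$
> 5. Set $\bar Y_n=\frac1B\sum_{j=nB}^{(n+1)B-1}Y_j$.

The process $Y$ follows the ideal linear dynamics, and the true imbalance receives the same correction one round later.

**Theorem 2 (Near optimality of `SLF`).** *The rule `SLF` has rate at least $\rho/2$. For every $T\ge B$,*

$$S_T\preceq C\log K\cdot V,\qquad \frac1T\sum_{t<T}\mathbb E\|X_t\|_\infty^2\le C\log^2K\cdot\max_kV_{kk}.$$

*Choosing $S$ to attain $D$, or to attain $D_\infty$, gives respectively*

$$\mathrm{rms}\le C\sqrt{\log K}\Big(\frac\rho\eta D+\sqrt{\frac{\rho B}K}\Big),\qquad \mathrm{gap}\le C\log K\Big(\frac\rho\eta D_\infty+\sqrt{\frac{\rho B}K}\Big).$$

*For $B=1$, the second term in each bracket can be dropped.*

*Proof.* See A.4.

Among all rules of rate at least $\rho/2$, `SLF` with $B=1$ is therefore optimal within $C\sqrt{\log K}/\eta$ for $\mathrm{rms}$ and within $C\log K/\eta$ for $\mathrm{gap}$. Rounds as long as $\rho KD^2/\eta^2$ change these guarantees only by a constant. By Theorem 1, the dependence on longer rounds is also correct for fixed $\eta$ and $\delta$.

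**Theorem 3 (The logarithm is necessary).** *For every $K=2^d$ and $r\in(0,1]$, there is a classifier on equally frequent classes for which every rule of rate at least $r$ has $\mathrm{rms}\ge\sqrt{rd}\,D/20$.*

*Proof.* See A.5.

We make two remarks.

1. Suppose $v$ takes finitely many values $v_j$, with probabilities $p_j$. The minimax step in A.3 shows that $S$ is admissible exactly when there are vectors $w_j$ with $w_jw_j^\top\preceq S$ and $\sum_jp_j(v_jw_j^\top+w_jv_j^\top)\succeq\frac2KI$. Hence $D^2$ and $D_\infty^2$ are values of semidefinite programs.
2. We do not claim that the dependence on $\eta$, or the factor $\log K$ for $\mathrm{gap}$, is sharp. Our guarantees are averages over time, for a fixed classifier.

### 2.3 Examples of Classifiers

**Proposition 2 (Spectral formula).** *Let $\Gamma=\mathbb E\,vv^\top$ and $\Lambda=\operatorname{ess\,sup}v^\top\Gamma^{-3/2}v$. Then*

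$$K^{-3/2}\operatorname{tr}\Gamma^{-1/2}\ \le\ D\ \le\ K^{-3/2}\sqrt{\Lambda\operatorname{tr}\Gamma^{-1/2}} .$$

*Suppose in particular that the classes form an abelian group, the classifier outputs a uniformly distributed class $\hat y$, and $y-\hat y$ is independent of $\hat y$. Let $W_{jk}=\mathbb P(y=k\mid\hat y=j)$, so that $\pi$ is row $\hat y$ of $W$. If $W$ has singular values $s_1,\dots,s_{K-1}>0$ on $H$, then*

$$D=D_\infty=\frac1K\sum_{i=1}^{K-1}\frac1{s_i}.$$

*Proof.* See A.6.

**Uniform errors.** In the first row of Table 1, every singular value equals $(K-2)/(2K-2)$, so $D\to2$.

**Local errors.** In the other two rows, the singular values are $|\cos\omega_j|$ and $\cos^2\omega_j$, where $\omega_1,\dots,\omega_{K-1}$ are the angles $j\cdot180^\circ/K$. For odd $K$, their reciprocals sum to $\Theta(K\log K)$ and $K^2-1$ respectively. For even $K$, one singular value vanishes, and Proposition 1 rules out bounded imbalance at any positive rate.

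## 3 Comparison with Marginal Gain Thresholding

We now return to rule (1), applied to cumulative counts. We allow $\tau_t$ to be any function of the past, so the analyst may adjust it to keep selecting at a positive rate. We require only that it be set before $\pi_t$ is seen. Without this restriction, (1) could imitate any rule.

**Theorem 4 (Suboptimality of `DMGT`).** *For every sufficiently large even $K$, there is a calibrated classifier on equally frequent classes such that:*

1. *`SLF` has rate at least $1/4$ and $\mathrm{rms}\le C\sqrt{K\log K}$;*
2. *rule (1), with any threshold schedule giving rate at least $r$, has $\mathrm{rms}\ge c\,rK/(\log K)^{1/4}$.*

*Proof.* See A.7.

In the example, the classifier barely distinguishes one half of the classes from the other. The score in (1) is dominated by fluctuations within each half, so the rule makes little use of this faint signal. The matrix $A$ amplifies it.

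## A Proofs

Given the past, a rule is described at each step by an acceptance probability $a(\pi)$. We write $\mathbb E'$ for expectation over the next step, $\bar a=\mathbb E'a(\pi)$, and $\Delta$ for the increment over that step.

If $\mathrm{rms}<\infty$, there are horizons $T_i\to\infty$ along which $\mathbb E\|X_{T_i}\|^2$ is bounded. We write $\operatorname{avg}[\cdot]$ for the limit of the time-averaged expectation along these horizons, passing to subsequences so that the limits we use exist. Then $\operatorname{avg}[\bar a]\ge\mathrm{rate}$ and $\operatorname{avg}\|X\|^2\le K\,\mathrm{rms}^2$. By telescoping,

$$\operatorname{avg}[\mathbb E'\Delta F(X)]=0\quad\text{for every }F\text{ of at most quadratic growth.} \tag{3}$$

### A.1 Proof of Proposition 1

*(1) implies (2).* If (2) fails, some unit vector $\theta\in H$ has $\langle\theta,v\rangle\ge0$ almost surely. Put $U=\langle\theta,X\rangle$ and $q=\mathbb E'[a(\pi)\theta_y^2]\le1$. The function $f(u)=\ln(1+e^u)$ is increasing and has positive second derivative. Since $|\Delta U|\le1$, for each $b$ there is $c_b>0$ with

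$$\mathbb E'\Delta f(U)\ge c_b\,q\,\mathbb 1\{|U|\le b\}.$$

By (3) and Markov's inequality, $\operatorname{avg}[q]\le K\,\mathrm{rms}^2/b^2$ for every $b$, so $\operatorname{avg}[q]=0$. But the expected sum of $q$ over the first $T$ steps is

$$\sum_k\theta_k^2\,\mathbb EN_T(k)=\frac{\mathbb E|\mathcal L_T|}K+\sum_k\theta_k^2\,\mathbb EX_T(k).$$

This gives $\operatorname{avg}[q]\ge\mathrm{rate}/K>0$, a contradiction.

*(2) implies (3).* The compact convex set $\{\mathbb E[av]:0\le a\le1\}$ has support function $\mathbb E\langle\theta,v\rangle_+$, which is positive for $\theta\ne0$. Hence $h$ is a norm and the set contains a neighborhood of $0$. For small $\eta$, choose $a$ with $\mathbb E[av]=-\eta\,\mathbb Ev/(1-2\eta)$, and take $a_0=\eta+(1-2\eta)a$.

*(3) implies (1).* Let $h_0=\min_{\|\theta\|=1}h(\theta)>0$. Using a top eigenvector of $P$, we get $\mathbb E\|Pv\|\ge h_0\|P\|_{\mathrm{op}}\ge h_0\operatorname{tr}P/K$. So $I/h_0^2$ is admissible, and Theorem 2 applies. ∎

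### A.2 Proof of Theorem 1

Take a subsequence of the horizons $T_i$ along which $S_T\to\bar S$. For $P\succeq0$,

$$X_T^\top PX_T=2\sum_{t\le T}\langle PX_{t-1},X_t-X_{t-1}\rangle+\frac{|\mathcal L_T|}{K}\operatorname{tr}P+\sum_kX_T(k)P_{kk}.$$

The $t$-th inner product has expectation at least $-\mathbb E|\langle X_{t-1},Pv\rangle|$, where $v$ is independent of $X_{t-1}$. By Cauchy–Schwarz conditional on $v$,

$$\frac1T\sum_{t\le T}\mathbb E|\langle X_{t-1},Pv\rangle|\le\mathbb E\|S_T^{1/2}Pv\|.$$

Take expectations in the identity, divide by $T$, and pass to the limit. This gives $r\operatorname{tr}P/K\le2\,\mathbb E\|\bar S^{1/2}Pv\|$, the required admissibility. The two bounds follow from $\operatorname{tr}\bar S\le K\,\mathrm{rms}^2$ and $\bar S_{kk}\le\mathrm{gap}^2$.

For the last claim, let $s_t$ count the selections up to time $t$ in the round containing $t$. Condition on earlier rounds and on the predictions and decisions up to $t$. The $s_t$ new labels are then independent, and each contributes total variance $1-\|\pi\|^2\ge\delta$. Hence $\mathbb E\|X_t\|^2\ge\delta\,\mathbb Es_t$.

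A round with $s$ selections contributes at least $s^2/2$ to $\sum_ts_t$, and the first $T$ points meet at most $\lceil T/B\rceil$ rounds. By Cauchy–Schwarz,

$$\sum_{t\le T}\mathbb E\|X_t\|^2\ge\frac{\delta\,(\mathbb E|\mathcal L_T|)^2}{2\lceil T/B\rceil}.$$

Dividing by $KT$ finishes the proof. ∎

### A.3 Proof of Lemma 1

Since $\mathbb E[a_0v]=0$, acceptance with probability $a_0$ selects each class with probability $\rho/K$. Therefore

$$\mathbb E[a_0\xi_y\xi_y^\top]=\frac\rho KI,\qquad \eta\,h(\theta)\le\mathbb E\big[a_0|\langle\theta,\xi_y\rangle|\big]\le\sqrt{\rho/K}\,\|\theta\|. \tag{4}$$

Talagrand's theorem [14] states that every $d$-dimensional subspace of $L_1$ embeds with distortion at most $2$ into $\ell_1^p$, for some $p\le Cd\log(2d)$. Apply it to the functions $\langle\theta,v\rangle$ and rescale. We obtain $u_1,\dots,u_p\in H$, with $p\le CK^2$, such that

$$\frac\eta4h(\theta)\le\sum_i|\langle\theta,u_i\rangle|\le\frac\eta2h(\theta)\qquad(\theta\in H). \tag{5}$$

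The compact convex set $\{\mathbb E[\sigma v]:|\sigma|\le\eta/2\}$ has support function $\eta h/2$. So the upper bound in (5) gives (a).

Apply the lower bound in (5) to $\theta=PV^{1/2}g$, with $g$ standard Gaussian, and average over $g$. Since $V\succeq(4\rho/\eta)^2S$, admissibility gives

$$\sum_i\|V^{1/2}Pu_i\|\ge\frac\eta4\,\mathbb E\|V^{1/2}Pv\|\ge\frac\rho K\operatorname{tr}P\qquad(P\succeq0).$$

The left side is the maximum of $\sum_i\langle b_i,V^{1/2}Pu_i\rangle$ over $\|b_i\|\le1$. This expression is bilinear in $(b_i)_i$ and $P$. By the minimax theorem on $\{P\succeq0:\operatorname{tr}P=1\}$, one choice of $(b_i)_i$ works for every $P$. With $G=\sum_iu_ib_i^\top$, this says

$$GV^{1/2}+V^{1/2}G^\top\succeq\frac{2\rho}KI .$$

Also $\|G^\top\theta\|\le\sum_i|\langle\theta,u_i\rangle|$, so (4) and (5) give $GG^\top\preceq(\rho/K)I$.

Set $c_i=V^{-1/2}b_i/L$. Then (b) holds and $A=GV^{-1/2}/L$. Finally,

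$$(I-A)V(I-A)^\top=V-\frac{GV^{1/2}+V^{1/2}G^\top}{L}+\frac{GG^\top}{L^2}\preceq V-\frac{\rho}{KL}I,$$

which is (c). ∎

### A.4 Proof of Theorem 2

The acceptance probability always lies between $a_0/2$ and $2a_0$, so the rate is at least $\rho/2$. Each step of round $n$ has conditional mean $-A\bar Y_{n-1}/m_n$. After subtracting this mean, the step has norm at most $2$, and by (4) its conditional covariance is at most $(2\rho/K)I$. The vector $\varepsilon_j$ is the sum of these centered steps over block $j$. Let $Z_n$ be their sum over round $n$.

**Step 1: a martingale bound.** Fix $\theta$ with $\theta^\top V\theta\le1$, and let $R=I-A$. By Lemma 1(c) and $V\succeq I$, the vectors $\theta^{(l)}=(R^\top)^l\theta$ satisfy

$$\|\theta^{(l)}\|\le1,\qquad\sum_{l\ge0}\frac\rho{KL}\|\theta^{(l)}\|^2\le1 .$$

The second inequality follows by telescoping.

Let $M$ be either $\langle\theta,Y_j\rangle=\sum_{i<j}\langle\theta^{(j-1-i)},\varepsilon_i\rangle$ with $j\le(n+1)B$, or $\langle\theta,Z_n\rangle$. The length of a round is known when it starts, and is bounded by a deterministic number depending on its index. So $M$ is the final value of a finite martingale in stream time, with increments bounded by $2$. Its predictable variation satisfies

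$$\langle M\rangle\le2L\sum_{l\le n}w_l\,m_l$$

for deterministic weights $w_l\ge0$ of total at most $1$. For $Y_j$, this follows from the bound on $\sum_l\|\theta^{(l)}\|^2$. For $Z_n$, the variation is at most $Bm_n(2\rho/K)\|\theta\|^2\le2m_n$, because $V\succeq(\rho B/K)I$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\lambda M-\lambda^2\langle M\rangle)\le1$ for $0\le\lambda\le1/2$. Cauchy–Schwarz and convexity then give

$$\mathbb Ee^{\lambda M/2}\le\big(\mathbb Ee^{\lambda^2\langle M\rangle}\big)^{1/2}\le\max_{l\le n}\big(\mathbb Ee^{2\lambda^2Lm_l}\big)^{1/2}. \tag{6}$$

**Step 2: rounds are rarely stretched.** We prove by induction that

$$\mathbb Ee^{Lm_n/8}\le e^{L/2}\qquad(n\ge0). \tag{7}$$

This holds for $m_0=1$. If it holds through round $n$, then (6) with $\lambda=1/4$ gives

$$\mathbb Ee^{M/8}\le e^{L/4}. \tag{8}$$

By convexity, (8) also holds for $M=\langle\theta,\bar Y_n\rangle$. Lemma 1(b) allows $\theta=\pm Lc_i$, and $Lm_{n+1}\le L+\max_i|\langle Lc_i,\bar Y_n\rangle|$. Hence

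$$\mathbb Ee^{Lm_{n+1}/8}\le e^{L/8}\cdot2p\cdot e^{L/4}\le e^{L/2},$$

which completes the induction.

As $L\ge16$, Jensen's inequality and (7) give $\mathbb Ee^{2m_n}\le e^8$. Now (6) with $\lambda=L^{-1/2}$ gives $\mathbb Ee^{M/(2\sqrt L)}\le e^4$, and the same holds for $-M$.

Consider two seminorms $|\cdot|_*$, each with a constant $\kappa$:

- $|x|_*=|\langle\theta,x\rangle|$ with $\theta^\top V\theta\le1$, and $\kappa=C\sqrt{\log K}$;
- $|x|_*=\|x\|_\infty$, and $\kappa=C\nu\log K$ with $\nu=\max_k\sqrt{V_{kk}}$.

In both cases, every $|Y_j|_*$ and $|Z_n|_*$ has $L^4$ norm at most $\kappa$. The first case follows from the last exponential bound and $L=O(\log K)$. For the second, apply (8) to the $2K$ vectors $\pm\xi_k/\nu$, which gives $\mathbb E\exp(|\cdot|_*/(8\nu))\le2Ke^{L/4}$.

**Step 3: the true imbalance.** Let $x_n$ be the imbalance at the start of round $n$. We have

$$x_{n+1}=x_n-BA\bar Y_{n-1}+Z_n,\qquad Y_{(n+1)B}=Y_{nB}-BA\bar Y_n+Z_n .$$

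By induction, $x_n=Y_{nB}+BA\bar Y_{n-1}$, and hence $x_{n+1}=Y_{nB}+Z_n$. After a fraction $\alpha$ of round $n$, the imbalance is therefore

$$(1-\alpha)x_n+\alpha Y_{nB}+(\text{the centered steps of round }n\text{ so far}).$$

Let $X_n^*$ be the maximum of $|X|_*$ during round $n$. The triangle inequality and Doob's $L^4$ inequality bound the $L^4$ norm of $X_n^*$ by $3\kappa+\frac43\kappa\le5\kappa$.

Round $n$ thus contributes at most $B\,\mathbb E[m_n(X_n^*)^2]\le CB\kappa^2$ to $\sum_t\mathbb E|X_t|_*^2$, by Cauchy–Schwarz. For $T\ge B$, the states $X_0,\dots,X_{T-1}$ lie in the first $\lceil T/B\rceil\le2T/B$ rounds. So $\frac1T\sum_{t<T}\mathbb E|X_t|_*^2\le C\kappa^2$, which proves both bounds in terms of $V$.

**Step 4: the bounds in terms of $D$ and $D_\infty$.** Taking $P=\xi_k\xi_k^\top$ in (2) gives $\sqrt{S_{kk}}\,\mathbb E|v(k)|\ge(1-1/K)/K$. On the other hand,

$$\eta\,\mathbb E|v(k)|\le\mathbb E\big[a_0|\xi_y(k)|\big]=\frac{2\rho}K\Big(1-\frac1K\Big).$$

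Hence $(\rho/\eta)\sqrt{S_{kk}}\ge1/2$ for every $k$. This absorbs the term $I$ in $V$, and also the term $(\rho B/K)I$ when $B=1$. ∎

### A.5 Proof of Theorem 3

Index the classes by $\{\pm1\}^d$, with characters $\chi_J(y)=\prod_{i\in J}y_i$. For $0<\gamma\le K^{-2}$, let $\hat y$ be uniform and set

$$\mathbb P(y\mid\hat y)=\frac1K\Big(1+\gamma\sum_iy_i\hat y_i+\frac1K\sum_{|J|\ge2}\chi_J(y)\chi_J(\hat y)\Big).$$

These probabilities are positive. The singular values on $H$ are $s_J=\gamma$ for $|J|=1$ and $s_J=1/K$ for $|J|\ge2$. Proposition 2 gives $D\le(d/\gamma+K^2)/K\le2d/(K\gamma)$.

Consider a rule of rate at least $r$ with finite $\mathrm{rms}$. For nonempty $J$, put $u_J=\gamma\sum_yX(y)\chi_J(y)$, and write $u_i=u_{\{i\}}$. By Parseval's identity, $\operatorname{avg}\|u\|^2\le(\gamma K\,\mathrm{rms})^2$. With $\hat a_J=\mathbb E'[a(\hat y)\chi_J(\hat y)]$,

$$\mathbb E'\Delta u_J=\gamma s_J\hat a_J,\qquad\mathbb E'(\Delta u_J)^2=\gamma^2\bar a .$$

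Let $b=d/4$, $f(x)=b\sqrt{b^2+x^2}$ and $\phi=f'/b$. Then $|\phi|\le1$ and $f''(x)=(1+x^2/b^2)^{-3/2}\ge1-3x^2/(2b^2)$. Define

$$F(u)=\sum_if(u_i)+\gamma Kb\sum_{|J|\ge2}u_J\prod_{i\in J}\phi(u_i).$$

The steps of $u$ have size $O_K(\gamma)$, and the first sum has bounded third derivatives. The second term has $u_i$-derivatives $O_K(\gamma\|u\|)$, which are multiplied by mean steps $O(\gamma^2)$. Its second derivatives are $O_K(\gamma(1+\|u\|))$. Taylor's formula therefore gives

$$\gamma^{-2}\,\mathbb E'\Delta F=b\sum_{J\ne\emptyset}\hat a_J\prod_{i\in J}\phi(u_i)+\frac{\bar a}2\sum_if''(u_i)+O_K\big(\gamma(1+\|u\|)\big).$$

The sum over $J$ is a Riesz product in disguise:

$$\sum_{J\ne\emptyset}\hat a_J\prod_{i\in J}\phi(u_i)=\mathbb E'\Big[a(\hat y)\prod_i\big(1+\phi(u_i)\hat y_i\big)\Big]-\bar a\ \ge\ -\bar a .$$

It follows that

$$\gamma^{-2}\,\mathbb E'\Delta F\ge\frac{\bar ad}4-\frac{12\|u\|^2}{d^2}-O_K\big(\gamma(1+\|u\|)\big).$$

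Suppose $(\gamma K\,\mathrm{rms})^2\le rd^3/96$. Then (3) gives $0\ge rd/8-O_K(\gamma)$, which is false once $\gamma$ is small enough in terms of $K$ and $r$ alone. For such $\gamma$, every rule of rate at least $r$ has

$$\mathrm{rms}\ge\sqrt{\frac{rd^3}{96}}\cdot\frac1{\gamma K}\ge\frac{\sqrt{rd}}{20}\,D. \qquad∎$$

### A.6 Proof of Proposition 2

If $S$ is admissible, taking $P=\Gamma^{-1/2}$ gives

$$\frac{\operatorname{tr}\Gamma^{-1/2}}K\le\mathbb E\|S^{1/2}\Gamma^{-1/2}v\|\le\sqrt{\operatorname{tr}S}.$$

This is the lower bound. For the upper bound, let $S=\Lambda\Gamma^{-1/2}/K^2$. Since $\|\Gamma^{-3/4}v\|\le\sqrt\Lambda$,

$$\mathbb E\|S^{1/2}Pv\|\ge\frac1K\,\mathbb E\langle\Gamma^{-3/4}v,\Gamma^{-1/4}Pv\rangle=\frac{\operatorname{tr}P}K ,$$

so $S$ is admissible.

In the group case, $v=W^\top\xi_{\hat y}$ and $\Gamma=W^\top W/K$. Translations commute with $\Gamma$, and act transitively on the classes and on the values of $v$. So $v^\top\Gamma^{-3/2}v$ is constant, and equals its mean $\operatorname{tr}\Gamma^{-1/2}$. The two bounds therefore coincide. The matrix $S$ above has constant diagonal, so $D_\infty=D$. ∎

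### A.7 Proof of Theorem 4

**The classifier.** Fix $\theta\in\{\pm1\}^K\cap H$, and let $\Pi$ project onto $\{\mathbf 1,\theta\}^\perp$. Let $g$ be uniform on $[-1,1]^K$, let $s$ be an independent uniform sign, and put $\gamma=K^{-3/2}$. Define

$$\pi=\frac1K\Big(\mathbf 1+\frac14\Pi g+\gamma s\theta\Big),$$

and draw $y$ from $\pi$. The coordinates of $\Pi g$ lie in $[-2,2]$, so $0<\pi(k)\le2/K$. Also $\mathbb Ev=0$.

The matrix $\Gamma$ has eigenvalue $1/(48K^2)$ on the range of $\Pi$, and eigenvalue $K^{-4}$ on $\theta$. Hence $\operatorname{tr}\Gamma^{-1/2}\le8K^2$ and $\Lambda\le22K^2$. Proposition 2 gives $D\le14\sqrt K$, and Theorem 2 gives part 1.

For part 2, assume $\mathrm{rms}<\infty$ and define

$$U=\langle\theta,X\rangle,\qquad Q=\|\Pi X\|^2,\qquad\beta=\sqrt{2\ln K},\qquad Q_0=\frac{K^2}{4\beta^2}.$$

We take $K$ large enough that $Q_0\ge K\ge25$.

**Step 1: $Q$ is rarely small.** We show that every rule satisfies

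$$\operatorname{avg}\big[\bar a\,\mathbb 1\{Q\le Q_0/2\}\big]\le272/K. \tag{9}$$

A selection of class $y$ changes $Q$ by $2(\Pi X)(y)+1-2/K$. For a unit vector $u$, Hoeffding's inequality gives $\mathbb P(|\langle u,g\rangle|>x)\le2e^{-x^2/2}$. Therefore $|\mathbb E'[a\langle u,g\rangle]|\le\beta\bar a+2/(\beta K)$. When $Q\le Q_0$, it follows that

$$\mathbb E'\Delta Q\ge\frac{\bar a}2-\frac{\sqrt Q}{2K}\Big(\beta\bar a+\frac2{\beta K}\Big)\ge\frac{\bar a}4-\frac1K .$$

In every state, $\mathbb E'(\Delta Q)^2\le16Q/K+2$.

Let $\varphi(q)=(Q_0-q)_+^2$. Then $\Delta\varphi(Q)\le\varphi'(Q)\Delta Q+(\Delta Q)^2$. Moreover, $\Delta\varphi(Q)=0$ when $Q>4Q_0$, since $\sqrt Q$ changes by at most $1$. In every state we thus have

$$\mathbb E'\Delta\varphi(Q)\le-\frac{Q_0}4\,\bar a\,\mathbb 1\{Q\le Q_0/2\}+\frac{68Q_0}K .$$

Now (3) gives (9).

**Step 2: thresholding barely moves $U$.** We have $\mathbb E'\Delta U=\gamma\,\mathbb E'[as]$ and $\mathbb E'(\Delta U)^2=\bar a$. Applying (3) to $U^2$ gives

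$$r\le\operatorname{avg}\big[\,2\gamma|U|\,|\mathbb E'[as]|\,\big]. \tag{10}$$

Let $w(k)=\psi(N(k))$, where $\psi(x)=\sqrt{x+1}-\sqrt x$. Rule (1) accepts when $\langle\Pi w,g\rangle+4\gamma s\langle w,\theta\rangle$ exceeds a number determined by the past. Changing $s$ changes the decision only if $\langle\Pi w,g\rangle$ lies in a fixed interval of length $8\gamma|\langle w,\theta\rangle|$.

Ball's theorem [15] states that hyperplane sections of the unit cube have volume at most $\sqrt2$. So $\langle u,g\rangle$ has density at most $1/\sqrt2$ for each unit vector $u$. Hence, whatever the threshold,

$$|\mathbb E'[as]|\le\frac{3\gamma|\langle w,\theta\rangle|}{\|\Pi w\|}\qquad\text{when }\Pi w\neq0. \tag{11}$$

In every state we also have $|\mathbb E'[as]|\le\bar a$.

Fix a cutoff $b$. Since $\psi''(x)/\psi'(x)=O(1/x)$, there is $n_b$ with the following property. If $\|X\|\le b$ and $|\mathcal L|\ge n_b$, then with $m=|\mathcal L|/K$,

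$$w=\psi(m)\mathbf 1+\psi'(m)(X+e)\qquad\text{for some }e\text{ with }\|e\|_1\le1 .$$

We split the right side of (10) into four cases.

- *$\|X\|>b$.* The contribution is at most $2\gamma\sqrt K\operatorname{avg}\|X\|^2/b$, which tends to $0$ as $b\to\infty$.
- *$\|X\|\le b$ and $|\mathcal L|<n_b$.* The expected sum of $\bar a$ over all such steps is at most $n_b$, so the contribution is $0$.
- *$Q\le Q_0/2$.* By Cauchy–Schwarz and (9), the contribution is at most $2\gamma\sqrt{\operatorname{avg}[U^2]\cdot272/K}$.
- *All other states.* Here
$$\frac{|\langle w,\theta\rangle|}{\|\Pi w\|}\le\frac{|U|+1}{\sqrt Q-1}\le\frac{2(|U|+1)}{\sqrt{Q_0}}.$$
Since $U$ is an integer, $|U|(|U|+1)\le2U^2$. By (11), the contribution is at most $24\gamma^2\operatorname{avg}[U^2]/\sqrt{Q_0}$.

Finally, $\operatorname{avg}[U^2]\le K^2\,\mathrm{rms}^2$. Letting $b\to\infty$ in (10) yields

$$r\le33\,\frac{\mathrm{rms}}K+48\beta\Big(\frac{\mathrm{rms}}K\Big)^2 .$$

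This forces $\mathrm{rms}\ge rK/(100\sqrt\beta)$, which proves part 2. ∎
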